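\documentclass[showkeys]{revtex4}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[mathscr]{eucal}
\usepackage{amssymb,amsfonts,amsmath}

\newcommand{\Part}{\mathscr{P}}
\newcommand{\DP}{D_{\mathscr{P}}}
\newcommand{\RP}{R_{\mathscr{P}}}
\newcommand{\QP}{Q_{\mathscr{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\begin{document}

\title{Tight Bounds on Quantum versus Classical Learning of Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At\i c{\i} and Servedio proved that any class $C$ of Boolean functions on $\{0,1\}^n$ can be partitioned into any prescribed number $k\ge 2$ of pieces so that the classical and quantum query complexities $R$ and $Q$ of finding the piece of an unknown function satisfy $R=O(nQ^3)$. We determine how far this theorem can be improved. Write $k=|C|^\beta$.
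\smallskip

\textbullet\quad Every class has a $k$-piece partition with $R=O\big(Q^2+\frac{nQ^{1+2\beta}}{1+\beta\ln Q}\big)$.
\smallskip

\textbullet\quad For each fixed $0<\beta\le1$, both terms are needed up to constant factors, so the best exponent is $\max\{2,1+2\beta\}$. Our main result is the lower bound behind this. For every large power of two $q$ and every $n\ge 2^{18}\log^2q$, we show that some class can be learned exactly with $O(q)$ quantum queries, while {\em every} partition of it into at least $|C|^\beta$ pieces needs $\Omega(nq^{1+2\beta}/\log q)$ classical queries. For this class the optimal cubic separation for exact learning holds even against classical learners with exponentially small success probability.
\smallskip

\textbullet\quad For fixed $0<\alpha<1$, all partitions with $\log k\ge(\log|C|)^\alpha$ satisfy $R=O(n^{1/\alpha}Q^{2+1/\alpha})$, and the exponent of $Q$ is optimal. Thus $R$ is polynomial in $n$ and $Q$ just beyond the range of sizes in which At\i c{\i} and Servedio found superpolynomial separations, which answers a question of theirs.
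\end{abstract}

\keywords{quantum query complexity, exact learning, membership queries, partitions, quantum advice}
\maketitle

\section{Introduction}

\subsection{Motivation and Background}

Suppose we may query an unknown member $c$ of a known class $C$ of Boolean functions on $\{0,1\}^n$. How much quantum queries help depends on what we want to find out about $c$. Two versions of the problem are relevant here.

\begin{description}
\item[Exact learning:] The goal is to identify $c$. Let $R(C)$ and $Q(C)$ be the randomized and quantum query complexities of this task. Servedio and Gortler \cite{SG} proved that $R(C)=O(nQ(C)^3)$, and Arunachalam {\em et al.}~\cite{ACLPW} saved a factor of $\log Q(C)$. At\i c{\i} and Servedio \cite{AS} asked whether $R(C)=O(Q(C)^2+nQ(C))$ always holds. Arunachalam, Gilani and Mande \cite{AGM} recently showed that it does not, by giving a class with $R(C)=\Omega(nQ(C)^3/\log Q(C))$.

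\item[Learning a partition:] The class is divided into $k$ known pieces, and the goal is to name the piece that contains $c$. This problem was suggested by Ambainis {\em et al.}~\cite{AIKMPY} and studied in \cite{AS}. The main theorem of \cite{AS} on the subject says that for every $C$ and every $2\le k\le|C|$, some $k$-piece partition $\Part$ has complexities satisfying $\RP(C)=O(n\QP(C)^3)$. The same paper gives partitions with a superpolynomial gap for which $\log k$ is as large as $(\log|C|)^{o(1)}$, and asks whether this range can be widened.
\end{description}

When $k=|C|$ there is only one partition, so \cite{AGM} shows that the exponent $3$ in the partition theorem is needed at that point. Their example does not extend to $k=|C|^\beta$ for any fixed $\beta<1$, because its hardness rests on a short secret. With $q=Q(C)$, a classical learner who is told $O(\log q)$ suitable bits about the target can finish in $O(q\log q)$ queries. In particular, a $1/\mathrm{poly}(q)$ fraction of the class is classically easy. This leaves open whether a better than quadratic speedup can be {\em unavoidable}, in the sense that it appears whichever constant fraction of the information about $c$ one asks for.

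\subsection{Our Results}

We find the optimal form of the partition theorem of \cite{AS}. The answer depends on
\[
\beta=\frac{\log k}{\log|C|},
\]
the fraction of the information about the target that the learner must obtain.

We first show (Theorem~\ref{thm:upper}) that every class has a $k$-piece partition with
\begin{equation}\label{eq:main}
\RP(C)=O\left(\QP(C)^2+\frac{n\,\QP(C)^{1+2\beta}}{1+\beta\ln\QP(C)}\right).
\end{equation}
At $\beta=1$ this is the bound of \cite{ACLPW}. At $\beta=0$ the right side is the bound $O(Q^2+nQ)$ that \cite{AS} proposed for exact learning.

Our main result (Theorem~\ref{thm:lower}) is a matching lower bound. For every power of two $q\ge2$ and every $n\ge2^{18}\log^2q$, there is a class with $Q(C)=\Theta(q)$ in which every subclass of size at least $|C|^\beta$ needs
\[
\Omega\left(\frac{n\,q^{1+2\beta}}{\log q}\right)
\]
classical queries to learn. The same bound follows for every partition with at least $|C|^\beta$ pieces. One class works for all $\beta$ with $q^{2\beta}\ge6$. The first term of (\ref{eq:main}) is needed for point functions, so for each fixed $\beta>0$ neither term can be lowered by more than a constant factor. The best exponent is therefore $2$ up to $k=\sqrt{|C|}$, and then rises linearly in $\beta$ to $3$.

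This strengthens the randomized separation of \cite{AGM}, at the cost of a domain of at least quasipolynomial size in $q$ where theirs is polynomial. A classical learner making a small constant times $nq^3/\log q$ queries identifies a random member of our class with probability only $2^{-\Omega(nq/\log q)}$ (Corollary~\ref{cor:success}). The idea is to replace the short classical secret by a reusable quantum state, adapting ideas from work on quantum advice \cite{YZ,Liu,BHV}. The class is obtained by the probabilistic method, and our bounds concern queries only.

Finally, we turn from the partition with the smallest gap to the one with the largest. For fixed $0<\alpha<1$ and $\log k\ge(\log|C|)^\alpha$, the worst exponent is $2+1/\alpha$ (Theorem~\ref{thm:worst}). So the range of superpolynomial separations in \cite{AS} cannot be widened. This part is a short application of known techniques, chiefly those of Aaronson and Ben-David \cite{AB}.

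\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the results we use. Section~\ref{sec:upper} proves the upper bound (\ref{eq:main}), and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:worst} treats arbitrary partitions. Section~\ref{sec:future} lists some open questions.

\section{\label{sec:prelim}Preliminaries}

\subsection{Learning Preliminaries}

A {\em concept} is a function $c:\{0,1\}^n\to\{0,1\}$, and a {\em concept class} $C$ is a set of at least two concepts. A classical query at $x$ returns $c(x)$. A quantum query applies $|x,e\rangle\mapsto|x,e\oplus c(x)\rangle$.

For a partition $\Part$ of $C$ into $|\Part|\ge2$ nonempty pieces, $\DP(C)$, $\RP(C)$ and $\QP(C)$ are the least worst-case numbers of queries with which a deterministic, randomized or quantum algorithm can name the piece containing any target $c\in C$. The last two may err with probability $1/3$. We drop the subscript when all pieces are singletons. If $C'$ consists of one concept from each piece, then
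\begin{equation}\label{eq:reps}
R(C')\le\RP(C)\le R(C)\qquad\text{and}\qquad Q(C')\le\QP(C)\le Q(C).
\end{equation}

For $S\subseteq C$, let $\gamma^S=\max_x\min_{e\in\{0,1\}}|\{c\in S:c(x)=e\}|/|S|$. Let $\hat\gamma^C$ be the minimum of $\gamma^S$ over all $S\subseteq C$ with $|S|\ge2$. We write
\[
G=1/\hat\gamma^C .
\]
Distinct concepts differ on some input, so $2\le G\le|C|$.

A leaf of a decision tree is {\em occupied} if some concept of $C$ reaches it. We write $\log$ for the logarithm to base two and $[t]$ for $\{1,\dots,t\}$.

\subsection{Known Bounds on Query Complexity}

\begin{fact}[See \cite{SG,AS}]\label{fact:sg}
Every class has $Q(C)=\Omega(\sqrt G)$ and $Q(C)=\Omega(\frac{\log|C|}{n})$. Every partition has $\QP(C)=\Omega(\frac{\log|\Part|}{n})$.
\end{fact}

\begin{fact}[See \cite{ACLPW}]\label{fact:aclpw}
Every class has $R(C)=O\big(nQ(C)^3/\log(2Q(C))\big)$.
\end{fact}

\begin{fact}[See \cite{AGM}]\label{fact:bool}
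Every class has a two-piece partition with $\QP(C)=\Omega(Q(C))$.
\end{fact}

\begin{fact}[See \cite{BHMT}]\label{fact:grover}
If a string of $g$ bits is promised to contain at most one $1$, then $O(\sqrt g)$ quantum queries decide with certainty whether it contains a $1$.
\end{fact}

We also use the hybrid argument of Bennett {\em et al.}~\cite{BBBV} in the following form.

\begin{lemma}\label{lem:hybrid}
Let $\psi_c$ be the final state of a $T$-query quantum algorithm on oracle $c$. Let $c_0$ be any Boolean function on $\{0,1\}^n$, and let $\mu$ be a distribution with $\Pr_{c\sim\mu}[c(x)\ne c_0(x)]\le p$ for all $x$. Then
\[
\E_{c\sim\mu}\|\psi_c-\psi_{c_0}\|^2\le4T^2p .
\]
If the algorithm learns $\Part$ and $c,c'$ lie in different pieces, then $\|\psi_c-\psi_{c'}\|\ge1/3$.
\end{lemma}

\begin{proof}
Let $\omega_t(x)$ be the squared amplitude on $x$ in the $t$-th query of the run on $c_0$. Changing the oracle calls one at a time gives
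\[
\|\psi_c-\psi_{c_0}\|\le2\sum_{t=1}^T\Big(\sum_{x:\,c(x)\ne c_0(x)}\omega_t(x)\Big)^{1/2}.
\]
Square, apply Cauchy--Schwarz, and average over $c$. The second claim holds because the probabilities that two unit vectors give to a measurement outcome differ by at most the distance between the vectors.
\end{proof}

\section{\label{sec:upper}Partitions with a Small Quantum-Classical Gap}

As in \cite{AS}, we combine a decision tree that supplies many pieces with one split that is hard for quantum algorithms. The saving comes from the tree. The construction of \cite{AS} spends up to $G$ queries on each nearly balanced split. We allow unbalanced splits, and count the resulting pieces with a biased random walk.

\begin{lemma}\label{lem:tree}
Let $2\le k\le|C|/2$ be an integer and write $k=|C|^\beta$. Some decision tree of depth at most
\[
T=\left\lceil\frac{4\,G^\beta\log k}{1+\beta\ln G}\right\rceil
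\]
has at least $k$ occupied leaves.
\end{lemma}

\begin{proof}
Grow a tree greedily. Let $S$ be the set of concepts that reach a node. If $|S|=1$ or the node has depth $T$, it is a leaf. Otherwise it queries an input attaining $\gamma^S$, so that its smaller child receives a fraction $p\in[1/G,1/2]$ of $S$. Every leaf is occupied. Suppose that there are fewer than $k$ leaves.

Put $u_0=G^{-\beta}/2$. Walk down from the root, moving at each node to the smaller child with probability $u=\max\{p,u_0\}\le 1/2$ and to the other child otherwise.

Let $\beta'=\log(2k)/\log|C|\le1$. Since $G\le|C|$, we have $p^{\beta'}\ge G^{-\beta}G^{-1/\log|C|}\ge u_0$. Hence
\[
u\le p^{\beta'}\qquad\text{and}\qquad1-u\le1-p\le(1-p)^{\beta'} .
\]
Multiplying along a path, the walk visits a node with set $S$ with probability at most $(|S|/|C|)^{\beta'}$. For $|S|=1$ this is $1/(2k)$. So with probability more than $1/2$ the walk does not end at a singleton, and then it takes $T$ steps.

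Given the past, each step has entropy at least $u_0\log(1/u_0)$, because $u_0\le u\le1/2$. By the chain rule, the leaf where the walk ends has entropy at least
\[
\frac T2\,u_0\log\frac1{u_0}=\frac{T\,(1+\beta\log G)}{4G^\beta}\ge\log k .
\]
This is impossible with fewer than $k$ leaves.
\end{proof}

The next lemma is the first step of the construction in \cite{AS}. We include a short proof.

\begin{lemma}\label{lem:split}
Every class has a two-piece partition with $\DP(C)\le2G$ and $\QP(C)\ge\sqrt G/24$.
\end{lemma}

\begin{proof}
Choose $C^*\subseteq C$ with $\gamma^{C^*}=1/G$ and start with $S=C^*$. While $|S|>|C^*|/2$, split $S$ on an input attaining $\gamma^S$ and keep the larger side. Each step multiplies $|S|$ by a factor in $[1/2,1-1/G]$. After at most $2G$ steps we stop with $|C^*|/4<|S|\le|C^*|/2$. Let one piece consist of the concepts in $C$ that agree with $S$ on all the chosen inputs, and let the other piece be the rest. Then $\DP(C)\le2G$.

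Apply Lemma~\ref{lem:hybrid} with $T=\QP(C)$, with $\mu$ uniform on $C^*$, and with $c_0$ the pointwise majority of $C^*$, so that $p=1/G$. Each piece has $\mu$-measure at least $1/4$, and hence contains a concept with $\|\psi_c-\psi_{c_0}\|\le4T/\sqrt G$. Therefore $8T/\sqrt G\ge1/3$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $C$ be a class over $\{0,1\}^n$, let $2\le k\le|C|$ be an integer, and write $k=|C|^\beta$. There is a partition with exactly $k$ pieces for which $Q=\QP(C)$ satisfies
\[
\RP(C)=O\left(Q^2+\frac{n\,Q^{1+2\beta}}{1+\beta\ln Q}\right).
\]
The implied constant is absolute. If $k\le|C|/2$, the same bound holds for $\DP(C)$.
\end{theorem}

\begin{proof}
Suppose first that $k\le|C|/2$. The common refinement of the partitions given by Lemmas~\ref{lem:tree} and~\ref{lem:split} has at least $k$ pieces. Merge pieces that lie on the same side of the split of Lemma~\ref{lem:split} until exactly $k$ remain.

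The resulting partition has $\DP(C)\le2G+T$. It refines the split, so $G\le576\,Q^2$, and Fact~\ref{fact:sg} gives $\log k=O(nQ)$. The function $x/(1+\ln x)$ is nondecreasing for $x\ge1$. Applying this to $G^\beta\le576\,Q^{2\beta}$ gives $T=O\big(nQ^{1+2\beta}/(1+\beta\ln Q)\big)$.

If $k>|C|/2$, refine the partition of Fact~\ref{fact:bool} to $k$ pieces in any way. Then $Q=\Theta(Q(C))$, so Fact~\ref{fact:aclpw} gives $\RP(C)\le R(C)=O(nQ^3/\log(2Q))$. Since $Q\le|C|$ and $1-\beta<1/\log|C|$, we have $Q^3\le4Q^{1+2\beta}$.
\end{proof}

\begin{corollary}\label{cor:subclass}
With $k$ and $\beta$ as above, $C$ has a subclass $C'$ of size $k$ with $R(C')=O\big(nQ(C)^{1+2\beta}/(1+\beta\ln Q(C))\big)$.
\end{corollary}

\begin{proof}
For $k\le|C|/2$, take one concept from each of $k$ occupied leaves in Lemma~\ref{lem:tree}, and bound $G$ and $\log k$ by Fact~\ref{fact:sg}. For larger $k$ any subclass will do, by Fact~\ref{fact:aclpw} and the last line of the preceding proof.
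\end{proof}

\section{\label{sec:lower}A Class for which Every Large Partition has a Large Gap}

We want a class that a quantum algorithm learns quickly, but in which every large subclass is classically hard. Each concept will contain a table from which its name can be read with $q$ quantum queries, given a suitable quantum state that we call the {\em key}. The key costs $O(q)$ queries to prepare and survives each use almost unchanged. A classical learner, on the other hand, sees a very sparse function: any $t$ given inputs all have value $1$ with probability at most $q^{-2t}$, for $t$ up to order $nq/\log q$.

\subsection{Lists of Clauses and a Reusable Key}

Fix $q=2^\ell$ with $\ell\ge1$, and fix $n\ge2^{18}\ell^2$. We have not tried to optimize constants. Set
\[
\nu=\Big\lfloor\frac{n}{2^{12}\ell}\Big\rfloor,\quad s=2^\nu,\quad g=q^2,\quad m=q\nu,\quad b=2\ell\nu,\quad r=2^9\ell,\quad\lambda=2^{16}r,\quad M=s^{6r},
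\]
and let $\J=[q]\times\{0,1\}^b$. Since $\nu\ge64\ell$, we have $14+\ell\le\nu/4$ and $\nu\le2^{\nu/4}$. It follows that
\begin{equation}\label{eq:params}
2^{14}m\le\sqrt s,\qquad|\J|\le s^r,\qquad2^{qb}=g^m,\qquad m\ge\frac{nq}{2^{13}\ell}.
\end{equation}

\begin{definition}
The {\em variables} are the elements of $[\lambda]\times[s]$. An {\em assignment} is a map $h$ from the variables to $\{\pm1\}$. A {\em clause} is a pair $v=(u,\sigma)\in[s]^\lambda\times\{\pm1\}^\lambda$, and it involves the $\lambda$ variables $(i,u_i)$. The assignment $h$ {\em satisfies} $v$ if
\[
\Big|\sum_{i=1}^\lambda\sigma_i\,h(i,u_i)\Big|\ge64r .
\]
A {\em monomial} is a set $z=\{(i,u_i):i\in I\}$ of variables, where $I=I(z)\subseteq[\lambda]$ has size at most $r$. We write $h(z)$ for the product of the values of $h$ on $z$, and $Z$ for the set of all monomials.
\end{definition}

Note that $|Z|=\sum_{j\le r}\binom\lambda js^j\le(e\lambda/r)^rs^r\le s^{2r}$. For a monomial $z$ and a clause $v=(u,\sigma)$, define
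\[
\chi_z(v)=\begin{cases}s^{|z|/2}\prod_{i\in I(z)}\sigma_i&\text{if $v$ involves every variable of $z$,}\\0&\text{otherwise.}\end{cases}
\]
These functions are orthonormal when $v$ is a uniformly random clause. Indeed, if $I(z)\ne I(z')$ then $\chi_z\chi_{z'}$ averages to zero over $\sigma$. If $I(z)=I(z')$ and $z\ne z'$, then $\chi_z\chi_{z'}$ vanishes everywhere. Finally $\E\chi_z^2=1$. Also, a clause contains exactly one monomial for each $I$, so $\sum_z\chi_z(v)^2=|Z|$ for every $v$.

\begin{lemma}\label{lem:lists}
There are clauses $v_{\tau,j}$, indexed by $\tau\in\J$ and $j\in[M]$, with the following two properties.
\begin{enumerate}
\item[(i)] For every $\tau$, the $M\times|Z|$ matrix $W_\tau$ with entries $W_\tau[j,z]=\chi_z(v_{\tau,j})/\sqrt M$ satisfies $\|W_\tau^{\mathsf T}W_\tau-\mathrm{Id}\|\le2^{-r}$ in operator norm.
\item[(ii)] For every $t\le m$, any $t$ clauses with distinct indices together involve at least $(\lambda-16r)t$ variables.
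\end{enumerate}
\end{lemma}

\begin{proof}
Choose all the clauses independently and uniformly.

The $(z,z')$ entry of $W_\tau^{\mathsf T}W_\tau$ is an average of $M$ independent copies of $\chi_z\chi_{z'}$. By orthonormality, the Frobenius norm therefore satisfies
\[
\E\|W_\tau^{\mathsf T}W_\tau-\mathrm{Id}\|_F^2\le\frac1M\sum_{z,z'}\E[\chi_z^2\chi_{z'}^2]=\frac{|Z|^2}M\le s^{-2r}.
\]
By Markov's inequality and a union bound over $\tau$, property (i) fails with probability at most $s^r4^rs^{-2r}<1/2$.

For (ii), fix $1\le t\le m$ indices and reveal the $\lambda t$ variables of their clauses one at a time. Whatever has been revealed so far, the next variable repeats an earlier one with probability at most $m/s$. By (\ref{eq:params}), the probability of at least $16rt$ repeats is at most
\[
\binom{\lambda t}{16rt}\Big(\frac ms\Big)^{16rt}\le\Big(\frac{2^{12}e\,m}s\Big)^{16rt}\le s^{-8rt}.
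\]
There are at most $(|\J|M)^t\le s^{7rt}$ choices of indices. So (ii) fails with probability at most $\sum_{t\ge1}s^{-rt}<1/2$.
\end{proof}

Fix such clauses from now on. They are the same for all concepts and are known to the learner. We call $v_{\tau,1},\dots,v_{\tau,M}$ the {\em list} $\tau$. Property (ii) makes it hard to guess many satisfied clauses.

\begin{lemma}\label{lem:guess}
For uniformly random $h$, any $t\le m$ clauses with distinct indices are all satisfied with probability at most $g^{-t}$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Suppose the clauses involve $V$ variables, of which $V_1$ occur in only one clause. Then $\lambda t\ge V_1+2(V-V_1)$, so (ii) gives $V_1\ge(\lambda-32r)t$. Hence one of the clauses, say $v$, shares at most $32r$ of its variables with the others.

Condition on all values of $h$ except those on the unshared variables of $v$. This determines whether the other $t-1$ clauses are satisfied. For $v$ to be satisfied, a sum of at most $\lambda$ independent uniform signs must have absolute value at least $32r$. By Hoeffding's inequality this has probability at most
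\[
2\exp\Big(-\frac{(32r)^2}{2\lambda}\Big)=2e^{-4\ell}\le\frac1g .
\]
The induction hypothesis for the other clauses finishes the proof.
\end{proof}

Property (i) lets one quantum state point to the satisfied clauses of any list. Since $|Z|\le M$, we may regard the states $|z\rangle$ as some of the basis states of an $M$-dimensional register.

\begin{lemma}\label{lem:key}
There are real numbers $(\theta_z)_{z\in Z}$ with $\sum_z\theta_z^2=1$ and unitaries $(U_\tau)_{\tau\in\J}$ on $\mathbb C^M$ with the following property. For an assignment $h$, define the {\em key}
\[
|\kappa_h\rangle=\sum_{z\in Z}\theta_z\,h(z)\,|z\rangle .
\]
Then for every $h$ and $\tau$, the projection of $U_\tau|\kappa_h\rangle$ onto the span of $\{|j\rangle:h\text{ does not satisfy }v_{\tau,j}\}$ has norm at most $2\cdot2^{-r}$.
\end{lemma}

\begin{proof}
For uniform $y\in\{\pm1\}^\lambda$, let $\Lambda=\E(y_1+\dots+y_\lambda)^{2r}$. Every term in the expansion has nonnegative mean. Keeping only the terms in which $r$ different coordinates each occur twice gives
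\[
\Lambda\ge\binom\lambda r\frac{(2r)!}{2^r}\ge\Big(\frac\lambda r\Big)^r\Big(\frac{2r}e\Big)^{2r}2^{-r}\ge\Big(\frac{\lambda r}4\Big)^r=(128r)^{2r}.
\]
Let $F(y)=(y_1+\dots+y_\lambda)^r/\sqrt\Lambda$. Then
\begin{equation}\label{eq:small}
|F(y)|\le2^{-r}\qquad\text{whenever}\quad|y_1+\dots+y_\lambda|<64r .
\end{equation}
On $\{\pm1\}^\lambda$ we can write $F(y)=\sum_{|I|\le r}\hat F(I)\prod_{i\in I}y_i$, where $\sum_I\hat F(I)^2=\E F^2=1$. Put $\theta_z=\hat F(I(z))\,s^{-|z|/2}$. There are $s^{|I|}$ monomials for each $I$, so $\sum_z\theta_z^2=1$.

For a clause $v=(u,\sigma)$, let $y_i=\sigma_ih(i,u_i)$. From the definitions,
\[
\sum_z\chi_z(v)\,\theta_z\,h(z)=\sum_{|I|\le r}\hat F(I)\prod_{i\in I}\sigma_ih(i,u_i)=F(y).
\]
By (\ref{eq:small}), each coordinate of $W_\tau|\kappa_h\rangle$ that belongs to an unsatisfied clause has absolute value at most $2^{-r}/\sqrt M$. Together these coordinates have norm at most $2^{-r}$.

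By (i), the matrix $W_\tau(W_\tau^{\mathsf T}W_\tau)^{-1/2}$ is well defined, and it is an isometry. Its distance from $W_\tau$ in operator norm is the maximum of $|1-\rho|$ over the singular values $\rho$ of $W_\tau$, and $|1-\rho|\le|1-\rho^2|\le2^{-r}$. Let $U_\tau$ be any unitary that extends this isometry. The lemma follows from the triangle inequality.
\end{proof}

\subsection{The Concepts and a Quantum Learning Algorithm}

\begin{definition}
Let $a=(a_1,\dots,a_q)\in(\{0,1\}^b)^q$, let $h$ be an assignment, and let $w:Z\to[g]$. The concept $c_{a,h,w}$ has two kinds of inputs.
\begin{itemize}
\item A {\em search input} $(z,j)\in Z\times[g]$ has value $1$ if and only if $h(z)=-1$ and $j=w(z)$.
\item A {\em table input} $(\tau,j)\in\J\times[M]$, where $\tau=(i,\xi)$, has value $1$ if and only if $a_i\cdot\xi$ is odd and $h$ satisfies $v_{\tau,j}$.
\end{itemize}
We call $a$ the {\em name} of the concept.
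\end{definition}

The number of inputs is $|Z|g+|\J|M\le s^{3r}+s^{7r}\le s^{8r}\le2^n$. We identify them with distinct strings in $\{0,1\}^n$, and give all other strings the value $0$.

\begin{algorithm}[t]
\caption{\label{alg:learn}Finding the name of a concept $c=c_{a,h,w}$.}
\begin{algorithmic}[1]
\STATE Prepare $\sum_z\theta_z|z\rangle$ in an $M$-dimensional key register.
\STATE Controlled on $z$, run the algorithm of Fact~\ref{fact:grover} on the inputs $\{z\}\times[g]$, change the sign if it reports a $1$, and run it backwards.
\FOR{$i=1,\dots,q$}
\STATE Prepare a new register in the uniform superposition over $\xi\in\{0,1\}^b$.
\STATE Controlled on $\xi$, apply $U_{(i,\xi)}$ to the key register.
\STATE With one query, apply $|\xi,j\rangle\mapsto(-1)^{c((i,\xi),j)}|\xi,j\rangle$.
\STATE Controlled on $\xi$, apply $U_{(i,\xi)}^{-1}$ to the key register.
\STATE Apply the Hadamard transform to the new register.
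\ENDFOR
\STATE Measure the $q$ new registers and output the result.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:quantum}
Algorithm~\ref{alg:learn} makes $O(q)$ queries. For every $a$, $h$ and $w$, it outputs $a$ on oracle $c_{a,h,w}$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Step 2 makes $O(\sqrt g)=O(q)$ queries and the loop makes $q$ more. The block $\{z\}\times[g]$ contains one $1$ if $h(z)=-1$ and none otherwise. The search makes no error, so Step 2 produces exactly $|\kappa_h\rangle$ and clears its workspace.

Fix $i$ and $\xi$. Step 6 multiplies $|j\rangle$ by $(-1)^{a_i\cdot\xi}$ if $h$ satisfies $v_{(i,\xi),j}$, and by $1$ otherwise. By Lemma~\ref{lem:key}, Steps 5--7 therefore send $|\xi\rangle|\kappa_h\rangle$ to within distance $4\cdot2^{-r}$ of $(-1)^{a_i\cdot\xi}|\xi\rangle|\kappa_h\rangle$. The error vectors for different $\xi$ are orthogonal, so the same bound holds for the superposition over $\xi$.

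As in the Bernstein--Vazirani algorithm \cite{BV}, Step 8 maps $2^{-b/2}\sum_\xi(-1)^{a_i\cdot\xi}|\xi\rangle$ to $|a_i\rangle$. Thus round $i$ is a unitary that sends $|0\rangle|\kappa_h\rangle$ to within $4\cdot2^{-r}$ of $|a_i\rangle|\kappa_h\rangle$. Adding the errors of all rounds, the final state is within $4q2^{-r}<0.1$ of $|a\rangle|\kappa_h\rangle$.
\end{proof}

Our class has one concept for each name. For every $a$, choose $h_a$ and $w_a$ uniformly at random, all independently, and put
\[
c_a=c_{a,h_a,w_a},\qquad C=\{c_a:a\in(\{0,1\}^b)^q\}.
\]
Whatever the outcome of these choices, Lemma~\ref{lem:quantum} shows that different names give different concepts and that $Q(C)=O(q)$. So $|C|=g^m$ and $\log|C|=2\ell q\nu=\Theta(nq)$. Fact~\ref{fact:sg} then gives $Q(C)=\Theta(q)$.

\subsection{The Classical Lower Bound}

\begin{lemma}\label{lem:spread}
For every name $a$ and every set $X$ of $m$ inputs, the probability that $c_a$ equals $1$ on all of $X$ is at most $g^{-m}$.
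\end{lemma}

\begin{proof}
We may assume that $X$ consists of $t$ table inputs and $m-t$ search inputs. The table inputs require $h_a$ to satisfy $t$ clauses with distinct indices, which has probability at most $g^{-t}$ by Lemma~\ref{lem:guess}. The search inputs require $w_a(z)=j$ for $m-t$ distinct pairs $(z,j)$. This is impossible if two pairs have the same $z$, and otherwise has probability $g^{-(m-t)}$. The two requirements are independent.
\end{proof}

The next lemma holds for all decision trees at once. This matters because the subclass, and hence the learner, is chosen after $C$.

\begin{lemma}\label{lem:leaves}
With positive probability over the choice of $C$, for every integer $T\ge m$, every decision tree of depth at most $T$ has at most $\frac23(2eT/m)^m$ occupied leaves.
\end{lemma}

\begin{proof}
Call a decision tree {\em pruned} if no path queries an input twice, and every path that receives $m$ answers equal to $1$ ends at the $m$-th such answer. Call the leaves at the ends of these paths {\em heavy}. We ignore output labels.

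Fix a pruned tree with $K$ leaves, and let $Y$ be the number of names $a$ for which $c_a$ reaches a heavy leaf. By Lemma~\ref{lem:spread}, $Y$ is a sum of $g^m$ independent indicator variables, each with mean at most $Kg^{-m}$. Hence $\E\,2^Y\le e^K$, and
\[
\Pr[Y\ge(n+6)K]\le e^K2^{-(n+6)K}.
\]
There are at most $4^K$ binary trees with $K$ leaves, and at most $2^{nK}$ ways to assign queries to the nodes of each. Since $\sum_{K\ge1}(e/16)^K<1$, with positive probability every pruned tree has $Y<(n+6)K$. Assume that this holds.

Now take any tree of depth at most $T$. Removing repeated queries does not change the number of occupied leaves. After doing so, cut every path at its $m$-th answer $1$. A leaf of the resulting pruned tree is determined by the positions of the $1$'s on its path, so
\[
K\le\sum_{j\le m}\binom Tj\le(eT/m)^m .
\]
Each occupied leaf of the original tree is either a leaf of the pruned tree or lies below a heavy leaf. There are at most $Y$ of the second kind. So the number of occupied leaves is at most $K+Y\le(n+7)(eT/m)^m$.

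Finally, $n<2^{12}\ell(\nu+1)\le64\nu(\nu+1)$, while $m\ge2\nu$ and $\nu\ge64$. Thus $n+7\le\frac23\,2^m$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $q\ge2$ be a power of two and let $n\ge2^{18}\log^2q$. There is a class $C$ over $\{0,1\}^n$ with $\log|C|=\Theta(nq)$ and $Q(C)=\Theta(q)$ such that the following hold for every $\beta\le1$ with $q^{2\beta}\ge6$.
\begin{enumerate}
\item[(i)] Every subclass $C'\subseteq C$ with $|C'|\ge|C|^\beta$ has $R(C')\ge\dfrac{n\,q^{1+2\beta}}{2^{16}\log q}$.
\item[(ii)] Every partition of $C$ with $|\Part|\ge|C|^\beta$ has $\RP(C)\ge\dfrac{n\,q^{1+2\beta}}{2^{16}\log q}$, while $\QP(C)$ is $O(q)$ and $\Omega(\beta q)$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{proof}
Fix $C$ as in Lemma~\ref{lem:leaves}, and let $T=\max\{R(C'),m\}$. By averaging over the random choices of an optimal learner for $C'$, some decision tree of depth at most $T$ identifies at least $\frac23|C'|$ concepts correctly. These concepts reach different leaves. Hence
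\[
g^{\beta m}\le|C'|\le(2eT/m)^m,\qquad\text{so}\qquad T\ge\frac{m\,q^{2\beta}}{2e}.
\]
Since $q^{2\beta}\ge6>2e$, this forces $T>m$, and therefore $T=R(C')$. The bound on $m$ in (\ref{eq:params}) gives (i). Part (ii) follows from (i), (\ref{eq:reps}) and Fact~\ref{fact:sg}.
\end{proof}

\begin{corollary}\label{cor:success}
For $q\ge4$ and the same class, a classical algorithm that makes at most $nq^3/(2^{17}\log q)$ queries identifies a uniformly random target with probability at most $2^{-nq/(2^{13}\log q)}$.
\end{corollary}

\begin{proof}
By (\ref{eq:params}), the number of queries is at most $T=\lfloor mg/11\rfloor$, and $T\ge m$. By Lemma~\ref{lem:leaves}, a tree of this depth identifies at most a $(2e/11)^m\le2^{-m}$ fraction of the $g^m$ concepts. Now average over the algorithm's random choices.
\end{proof}

For fixed $\beta>0$ and large $q$, Theorem~\ref{thm:lower} matches Corollary~\ref{cor:subclass}, and also the second term of Theorem~\ref{thm:upper}, up to factors depending only on $\beta$. The first term of Theorem~\ref{thm:upper} is needed for unordered search.

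\begin{observation}\label{obs:points}
Let $C$ consist of the $2^n$ functions that equal $1$ at exactly one input. Every partition of $C$ has $\RP(C)=\Omega(\QP(C)^2)$ and $\QP(C)=\Omega(\sqrt{|\Part|})$.
\end{observation}

\begin{proof}
Let $t$ be the number of concepts outside a largest piece. Grover search over the corresponding $t$ inputs gives $\QP(C)=O(\sqrt t)$.

Run a classical learner on the zero function. At most one piece is output with probability more than $1/2$. So for at least $t$ concepts, the correct piece is output in this run with probability at most $1/2$. The run must query the $1$-input of each such concept with probability at least $2/3-1/2$, which gives $\RP(C)\ge t/6$.

The last claim follows from (\ref{eq:reps}) and Fact~\ref{fact:sg}, since a class of $|\Part|$ point functions has $G=|\Part|$.
\end{proof}

\begin{corollary}\label{cor:exponent}
Fix $0<\beta\le1$ and a real number $\eta$. The statement ``every class has a partition into $\lceil|C|^\beta\rceil$ pieces with $\RP(C)\le\mathrm{poly}(n)\cdot\QP(C)^\eta$'' holds if and only if $\eta\ge\max\{2,1+2\beta\}$.
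\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}. Rounding up increases $\beta$ by at most $1/\log|C|$, which costs a factor of at most $4$ because $\QP(C)\le|C|$. For necessity, use Observation~\ref{obs:points}, and Theorem~\ref{thm:lower} with $n=2^{18}\log^2q$. In both families $\QP(C)$ tends to infinity and $n$ is polylogarithmic in $\QP(C)$.
\end{proof}

\subsection{Discussion}

The layout of our concepts follows \cite{AGM}: there are blocks that are opened by Grover search, and a table of Hadamard codewords in the spirit of the cheat sheets of \cite{ABK}. In \cite{AGM} the table sits at a classical address of $O(\log q)$ bits, which a subclass can fix. In our class there is no such address. By Lemma~\ref{lem:guess}, restricting to the concepts that satisfy $t\le m$ given clauses shrinks the expected size of the class by a factor of at least $q^{2t}$. The quantum learner never selects a clause. It keeps the key coherent through all $q$ rounds, and so it pays for Grover search only once.

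The key is adapted from work on quantum advice. Yamakawa and Zhandry \cite{YZ} showed how to prepare a superposition of codewords that meet random constraints. Liu \cite{Liu} observed that the oracle-dependent part of their algorithm can be supplied in advance as a quantum state. Bostanci, Huang and Vaikuntanathan \cite{BHV}, building on \cite{LLPY}, used such a state to unlock the entries of a table, and used the expansion of a code to bound the probability of guessing many solutions. Lemmas~\ref{lem:guess} and~\ref{lem:key} are versions of these two ideas. Taking the amplitudes to be a polynomial in a sum of constraint values is an idea from decoded quantum interferometry \cite{DQI}.

Our version uses random lists and approximate isometries in place of linear codes and decoders. It also gives each monomial its own search block, so that a single search prepares the whole key. Together with the counting argument of Lemma~\ref{lem:leaves}, this is what makes the bounds match up to constant factors.

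\section{\label{sec:worst}The Largest Gap for a Given Partition Size}

For two-piece partitions, Aaronson and Ben-David \cite{AB} proved that $\RP(C)=O(\QP(C)^2\log|C|)$ and $\DP(C)=O(\QP(C)^2\log^2|C|)$. Applying these bounds to each bit of the answer already gives some polynomial relation when $\log|\Part|\ge(\log|C|)^\alpha$. To get the right exponent we use the following variant of their majority argument.

\begin{lemma}\label{lem:any}
Every partition of every class has $\DP(C)=O(\QP(C)^2\log|C|)$.
\end{lemma}

\begin{proof}
Let $T=\QP(C)$. Call an ordered pair of concepts {\em live} if they lie in different pieces and both agree with the answers received so far. Suppose a live pair exists, and let $(c,c')$ be a uniformly random one. Its two members have the same distribution $\mu$. Let $c_0$ be the pointwise majority under $\mu$, and let $x$ maximize $p=\Pr_\mu[c(x)\ne c_0(x)]\le1/2$. Lemma~\ref{lem:hybrid} gives
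\[
\tfrac19\le\E\|\psi_c-\psi_{c'}\|^2\le4\,\E\|\psi_c-\psi_{c_0}\|^2\le16T^2p .
\]
Query $x$. Either answer rules out the first member of at least a $p\ge1/(144T^2)$ fraction of the live pairs. After $O(T^2\log|C|)$ queries no pair is live, and the piece is determined.
\end{proof}

\begin{fact}[See \cite{BS,SSW}]\label{fact:forr}
For every $\epsilon>0$ and all large $d$, some partial Boolean function on $d$ bits has quantum query complexity bounded in terms of $\epsilon$ alone, and randomized query complexity at least $d^{1-\epsilon}$.
\end{fact}

\begin{theorem}\label{thm:worst}
Fix $0<\alpha<1$. Every partition with $\log|\Part|\ge(\log|C|)^\alpha$ satisfies
\[
\DP(C)=O\big(n^{1/\alpha}\,\QP(C)^{2+1/\alpha}\big).
\]
Conversely, for every fixed $\delta>0$ and all large $q$, there are a class and a partition with $\log|\Part|\ge(\log|C|)^\alpha$ for which $n=O(\log q)$, $\QP(C)=O(q)$ and $\RP(C)\ge q^{2+1/\alpha-\delta}$.
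\end{theorem}

\begin{proof}
By Fact~\ref{fact:sg}, $\log|C|\le(\log|\Part|)^{1/\alpha}=O((n\QP(C))^{1/\alpha})$. The upper bound now follows from Lemma~\ref{lem:any}.

For the converse, take $f$ from Fact~\ref{fact:forr} with $d=\lfloor q^{1/\alpha}/\log^2q\rfloor$ and $\epsilon=\alpha\delta/2$, where we may assume $\delta<1$. A concept consists of $q$ free bits and $d$ blocks of $q^2$ bits. Each block contains at most one $1$, and the string $x\in\{0,1\}^d$ of block weights lies in the domain of $f$. Partition the concepts by the free bits and the value $f(x)$. Then $n=O(\log q)$ and $\log|\Part|=q+1$, while $\log|C|\le q+d\log(q^2+1)\le q^{1/\alpha}$ for large $q$. Fact~\ref{fact:grover} gives $\QP(C)=O(q)$.

A classical learner with $T$ queries yields an algorithm for $f$ as follows. Set the free bits to zero, choose a uniformly random position $w_i$ in each block, and place $x_i$ there. Simulate the learner, querying $x_i$ only when it hits $w_i$. At most $2T/q^2$ blocks receive more than $q^2/2$ queries. Each of the first $q^2/2$ distinct queries to a block hits with conditional probability at most $2/q^2$. So the expected number of bits of $x$ that are queried is at most $4T/q^2$.

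Stopping once more than $400T/q^2$ bits are needed adds at most $1/100$ to the error, and a constant number of repetitions brings the error back to $1/3$. Hence $T=\Omega(q^2d^{1-\epsilon})$, which exceeds $q^{2+1/\alpha-\delta}$ for large $q$.
\end{proof}

\section{\label{sec:future}Future Work}

Theorem~\ref{thm:lower} needs a domain of size $q^{\Omega(\log q)}$. For $1/2<\beta<1$, is the exponent $1+2\beta$ still needed when the domain has size polynomial in $q$? Our class is also not explicit. Is there an explicit class with the same properties and a time-efficient quantum learner? Finally, Algorithm~\ref{alg:learn} keeps one state coherent from its first query to its last. It would be interesting to find the best exponent for learners that must measure their whole state after every few queries.

\end{document}
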